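\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bt}{\boldsymbol{\tau}}

\title{When site-specific rate variation can mimic incomplete lineage sorting
under the coalescent model with time-reversible substitution processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A site in a sequence alignment may conflict with the species tree because its
gene tree is different, or because it has mutated more than once. Under the
coalescent model with a molecular clock, the topology of the species tree can be
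identified from site pattern probabilities however the rates of the sites vary.
We show that this does not extend to the amount of incomplete lineage sorting.
We assume one lineage per species, a common effective population size $\theta$,
and an unrestricted distribution of rates across sites. Consider a generic
time-reversible rate matrix, and let $\lambda_{\min}$ and $\lambda_{\max}$ be
the smallest and largest moduli of its nonzero eigenvalues.
\emph{We prove that if $\lambda_{\max}<2\lambda_{\min}$, then for every species
tree with generic speciation times and every finite $\Theta$, a single site
pattern distribution arises for all $\theta\in[0,\Theta]$, with only the rate
distribution changing.} At $\theta=0$ every gene tree equals the species tree.
The constant $2$ is sharp. If $\lambda_{\max}>2\lambda_{\min}$ and there are at
least five taxa, then for a given rate matrix and dated tree, only values of
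$\theta$ below an explicit bound can be confused with $\theta=0$. For three or
more states, we also find the exact number of free rate categories up to which
incomplete lineage sorting is generically detectable.
\end{abstract}

\section{Introduction}

Genome-scale alignments contain many sites whose patterns disagree with the
species tree. Two explanations are built into the standard models. The first is
incomplete lineage sorting (ILS), in which lineages fail to coalesce in an
ancestral population and the gene tree of a site differs from the species tree.
Under the coalescent model its extent is governed by the effective population
size $\theta$. The second is rate variation across sites, since a fast site can
reach the same state independently in unrelated species. A method that estimates
$\theta$ from site pattern frequencies has to tell these two apart.

For the topology of the species tree, no such distinction is needed. Chifman and
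Kubatko (2015) \cite{CK} proved that the unrooted topology is generically
identifiable under the coalescent with the general time-reversible (GTR) model,
discrete gamma rates and invariable sites. The symmetry behind their proof holds
separately at each rate. Allman, Long and Rhodes (2019) \cite[Theorem 8]{ALR}
later showed that the rooted topology of an ultrametric species tree is
identifiable under any finite mixture of GTR processes, so the gamma assumption
can be discarded. Chifman and Kubatko closed by asking whether branch lengths
and effective population sizes are identifiable too. For the Jukes-Cantor model,
Kubatko et al.\ (2024) \cite{KLC} established identifiability of speciation
times, and Zhu and Yang (2021) \cite{ZY} examined the three-species problem with
a separate size for each ancestral population. It is natural to ask whether
$\theta$, or at least the presence of ILS, is as insensitive to the rate
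distribution as the topology is.

Unrestricted rates are known to cause trouble in models without the coalescent.
Steel, Sz\'ekely and Hendy (1994) \cite{SSH} showed that, with two symmetric
states and no clock, all topologies can produce the same distribution. Evans and
Warnow (2004) \cite{EW} confounded two nearby divergence times on a three-taxon
clock tree, and asked how far apart confounded values can be. These results
compare one tree with another. A coalescent distribution, however, is a mixture
over \emph{all} gene tree topologies, and there are good reasons to expect that
no single tree can imitate it. The ability of mixtures to mimic one another is
limited in general \cite{ARS}. Moreover, for each of the five proper submodels
of GTR listed in \cite{CK}, a linear invariant of the kind found by Lake (1987)
\cite{Lake} detects any amount of ILS, whatever the rates
(Example~\ref{ex:lake}).

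Here we show that generic GTR matrices behave differently, and that the outcome
depends on the ratio of their extreme nonzero eigenvalues. As in \cite{CK}, we
assume a molecular clock, one lineage per species and a common $\theta$, and we
take the data to be the distribution of patterns at a single site. If the ratio
is less than $2$, then on any species tree with generic speciation times there
are distributions that fit every $\theta$ from $0$ up to any prescribed bound.
This holds even when the rate matrix and the dated tree are known. If the ratio
exceeds $2$ and there are at least five taxa, a linear inequality separates
$\theta=0$ from all large $\theta$ on the same dated tree, although small values
are still confounded with $0$. For three or more states, we also determine how
many free rate categories can be allowed before ILS ceases to be generically
detectable. The mimicking rate distributions come from an existence argument and
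need not be gamma distributions. To our knowledge, these are the first examples
in which rate variation on a single tree exactly reproduces arbitrarily strong
ILS.

Sections \ref{sec:background}--\ref{sec:tests} describe the model, introduce
coordinates for its site pattern probabilities, and recall the connection
between identifiability and linear inequalities. The main results are proved in
Section~\ref{sec:main}. They depend on a computation for fast-evolving sites,
which is carried out in Section~\ref{sec:fast}. We end with consequences for
inference and some open questions.

\section{Background}\label{sec:background}

Let $S$ be a rooted binary species tree on a set $\mathcal L$ of $n\ge3$ taxa.
Each internal node $v$ has a speciation time $\tau_v>0$, the leaves have time
$0$, and times increase strictly toward the root. We write $\bt$ for the vector
of speciation times and $t_v$ for the length of the branch above a non-root node
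$v$. The children of an internal node $v$ are denoted by $v'$ and $v''$.

\subsection{The Coalescent Process}

One lineage is sampled from each species and traced backward in time. Any two
lineages in the same population merge at rate $\gamma=2/\theta$, and the
population above the root extends indefinitely \cite{RY,CK}. The process is
\emph{consistent}: if some lineages are ignored, the others still follow the
coalescent. As $\theta\to0$, the gene tree converges in distribution to
$(S,\bt)$. We therefore let $\theta=0$ denote the model without ILS, in which
every site evolves on the species tree itself.

\subsection{The Mutation Process}

There are $\kappa\ge2$ states, and we put $r=\kappa-1$. A GTR matrix $\Q$ has
off-diagonal entries $\Q_{xy}=\pi_y\mu_{xy}$, where $\pi$ is a positive
probability vector and $\mu_{xy}=\mu_{yx}>0$. It is self-adjoint for the inner
product $\sum_x\pi_xf(x)g(x)$. Hence it has an orthonormal basis of
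eigenfunctions $f_0=1,f_1,\dots,f_r$ with
\[
\Q f_j=-\lambda_jf_j,\qquad 0=\lambda_0<\lambda_1\le\dots\le\lambda_r .
\]
Products of eigenfunctions are given by
\begin{equation}\label{eq:C}
f_jf_k=\sum_{l=0}^rC_{jkl}f_l,\qquad C_{jkl}=\sum_x\pi_xf_j(x)f_k(x)f_l(x),
\end{equation}
and $C_{jk0}=\delta_{jk}$. These numbers also play a central part in the
analysis of the GTR+$\Gamma$ model by Allman, An\'e and Rhodes (2008)
\cite{AAR}. Let $\varepsilon_1,\dots,\varepsilon_r$ be the standard basis of
$\mathbb Z^r$, and let $\varepsilon_0=0$.

\begin{defn}\label{def:regular}
A GTR matrix is \textbf{regular} if
\begin{enumerate}
\item[(i)] $C_{jkl}\ne0$ for all $j,k,l\ge1$, and
\item[(ii)] for $0\le j,k,l\le r$, the number $\lambda_j+\lambda_k-\lambda_l$
determines the vector $\varepsilon_j+\varepsilon_k-\varepsilon_l$.
\end{enumerate}
\end{defn}

Condition (ii) implies that the eigenvalues are distinct and that
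$\lambda_r\neq2\lambda_1$.

Almost every GTR matrix is regular. To see this, note that
$O=(\sqrt{\pi_x}f_j(x))_{x,j}$ is an orthogonal matrix whose column $0$ is
positive. The map $(O,\lambda)\mapsto(\pi,\mu)$ is smooth between manifolds of
equal dimension, so it takes null sets to null sets. Condition (ii) excludes
finitely many hyperplanes of $\lambda$. The function
$C_{jkl}=\sum_xO_{xj}O_{xk}O_{xl}/O_{x0}$ is analytic in $O$. For $j,k,l\ge1$ it
is unbounded as $O_{10}\to0$ while the other entries of row $1$ and column $0$
stay away from zero. The two components of the space of matrices $O$ are
exchanged by negating $f_1$, so $C_{jkl}$ vanishes only on a null set.

Each site receives a rate $\rho$ from a \emph{rate distribution} $\nu$,
independently of its gene tree. It then evolves along that tree with rate matrix
$\rho\Q$, starting from $\pi$. We allow $\nu$ to be any probability measure on
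$[0,\infty)$ with $\nu(\{0\})<1$. The model of \cite{CK} is the case in which
$\nu$ is a discrete gamma distribution together with an atom at $0$. As in that
paper, the mean of $\nu$ is not fixed. Rescaling $\nu$ to have mean one
multiplies $\bt$ and $\theta$ by a common factor, which leaves the distribution
of gene tree topologies unchanged.

\section{Site Pattern Probabilities Under the Coalescent Model}\label{sec:model}

For given $S$ and $\Q$, let $P(\bt,\theta,\nu)$ be the joint distribution of the
states $(X_a)_{a\in\mathcal L}$. To each \emph{word}
$i\in\{0,\dots,r\}^{\mathcal L}$ we associate the coordinate
\[
q_i=\E\prod_{a\in\mathcal L}f_{i_a}(X_a).
\]
This is an invertible linear change of coordinates. We first compute $q_i$ at a
fixed rate $\rho>0$ and for $\theta>0$, using the moment duality of population
genetics \cite{EK}.

Let $y_1,\dots,y_r$ be commuting variables and let $y_0=1$. A monomial
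$w=y_{j_1}\cdots y_{j_d}$ of degree $d$ stands for the product of
$f_{j_1},\dots,f_{j_d}$, evaluated at the states of $d$ distinct lineages in one
population. Put
\[
\lambda(w)=\lambda_{j_1}+\dots+\lambda_{j_d},\qquad
\xi_w=\rho\lambda(w)+\gamma\binom d2 .
\]
Now trace the lineages backward, taking conditional expectations. An interval of
length $t$ without coalescence multiplies each $f_j$ by $e^{-\rho\lambda_jt}$.
When two lineages merge, their functions are multiplied according to
\eqref{eq:C}. A lineage that carries $f_0=1$ may be dropped, by consistency.
Thus a branch of length $t$ acts on polynomials by $e^{tL}$, where
\begin{equation}\label{eq:L}
Lw=-\xi_ww+\gamma\sum_{1\le s<s'\le d}
\Big(\sum_{l=0}^rC_{j_sj_{s'}l}\,y_l\Big)\prod_{h\ne s,s'}y_{j_h}.
\end{equation}
Lineages are pooled at speciation events, so
\begin{equation}\label{eq:rec}
p_a=y_{i_a}\ \ (a\in\mathcal L),\qquad
p_v=\big(e^{t_{v'}L}p_{v'}\big)\big(e^{t_{v''}L}p_{v''}\big),\qquad
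q_i=\lim_{t\to\infty}e^{tL}p_{\mathrm{root}} .
\end{equation}
The limit is a constant, because $L$ is triangular with respect to degree and
$\xi_w>0$ for $w\neq1$. When $\theta=0$, a branch multiplies $y_j$ by
$e^{-\rho\lambda_jt}$, a product $y_jy_k$ is replaced at once by
$\sum_lC_{jkl}y_l$, and $q_i$ is the constant term at the root.

For a fixed eigenbasis, $q_i$ is analytic in $(\rho,\lambda,\bt,\theta)$ for
$\theta>0$, and analytic in $(\rho,\lambda,\bt)$ for $\theta=0$. By convergence
of the gene tree, it is jointly continuous on $\theta\ge0$.

\subsection{Types of words}

The \emph{support} of $i$ is $U=\{a:i_a\ne0\}$. We have $q_i=1$ if $U$ is empty,
and $q_i=0$ if $|U|=1$. If $U$ consists of two taxa with letters $j,k$ and most
recent common ancestor $v$, then
\begin{equation}\label{eq:pair}
q_i=\delta_{jk}\,\frac{e^{-2\rho\lambda_j\tau_v}}{1+\rho\theta\lambda_j}.
\end{equation}

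For $|U|\ge2$, let $S[U]$ be the smallest subtree of $S$ that contains $U$. Its
\emph{branching nodes} are those with a member of $U$ at or below each child,
and the oldest of them is its \emph{top}. Suppressing the other internal nodes
gives the induced tree $S|U$. The set of branching nodes determines $S|U$ and
its edge lengths, apart from the names of the leaves.

\begin{defn}
The \textbf{type} of a word with $|U|\ge2$ consists of its set of branching
nodes and, for each of them, the multiset of letters on the leaves attached to
it in $S|U$. The type is \textbf{informative} unless $|U|=2$ and the two letters
differ. We write $D$ for the number of informative types.
\end{defn}

A subtree containing no member of $U$ contributes the factor $1$ to
\eqref{eq:rec}, and multiplication is commutative. Hence $q_i$ depends only on
the type $\sigma$ of $i$, and we denote it by $q_\sigma$. This is the cherry
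symmetry of \cite{CK}, applied to all induced trees. The distribution at rate
$\rho$ is therefore described by the vector
\[
\q(\rho;\bt,\theta)=\big(1,(q_\sigma)_{\sigma\text{ informative}}\big)\in\R^{D+1},
\]
and we identify $P(\bt,\theta,\nu)$ with
$\int\q(\rho;\bt,\theta)\,d\nu(\rho)\in\{1\}\times\R^D$.

To compute $D$, let $R(S)$ be $\kappa$ plus the number of all types, so that
$R=\kappa$ for a single leaf. Let $S_1,S_2$ be the subtrees below the root. A
type whose top is the root is specified by a nonzero letter or a type on each
side, with a pair of letters being unordered. There are
$(R(S_1)-1)(R(S_2)-1)-\binom r2$ such types. Adding the types within $S_1$ and
$S_2$ gives
\begin{equation}\label{eq:D}
R(S)=R(S_1)R(S_2)-\binom\kappa2,\qquad D=R(S)-\kappa-(n-1)\binom r2 .
\end{equation}
For $\kappa=4$ we obtain $D=24$ for three taxa, $D=81$ for the symmetric tree
$((a,b),(c,d))$, and $D=117$ for the asymmetric tree $(a,(b,(c,d)))$.

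\section{Invariants, Linear Tests and Identifiability Background}\label{sec:tests}

As $\nu$ varies, the distributions $P(\bt,\theta,\nu)$ fill a convex set. Two
values of $\theta$ can be confused precisely when their convex sets meet. The
simplest way to keep the sets apart is a linear function that vanishes on one of
them and is positive on the other.

\begin{exmp}\label{ex:lake}
Let $\Q$ belong to the TN93 model \cite{TN}, which contains JC69, K2P, F81 and
HKY85. Let $f$ and $g$ be nonzero functions of $\pi$-mean zero that are
supported on the purines and the pyrimidines, respectively. Both are
eigenfunctions of $\Q$, and $fg=0$. Suppose that $S$ displays the unrooted
quartet $ab|cd$, and consider
\[
\E\,[f(X_a)g(X_b)f(X_c)g(X_d)].
\]
On a gene tree with topology $ab|cd$ or $ad|bc$, the product $fg$ appears at an
internal node and the expectation is zero. This is an invariant of Lake's type
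\cite{Lake}. On $ac|bd$ the two internal nodes carry $f^2$ and $g^2$, and the
expectation is positive for $\rho>0$. So for every $\nu$, the expectation is
zero if $\theta=0$ and positive if $\theta>0$. These matrices are not regular.
\end{exmp}

\v Stefankovi\v c and Vigoda (2007) \cite{SV} observed that, for convex mixture
models, the absence of a linear test leads to non-identifiability. We use this
duality in the following form.

\begin{lem}\label{lem:cone}
Fix $(\bt,\theta)$ and let $x\in\{1\}\times\R^D$. Suppose that $\psi(x)>0$ for
every nonzero linear form $\psi$ such that $\psi(\q(\rho;\bt,\theta))\ge0$ for
all $\rho>0$. Then every point of $\{1\}\times\R^D$ sufficiently close to $x$
equals $P(\bt,\theta,\nu)$ for some $\nu$ supported on at most $D+1$ positive
rates.
\end{lem}

\begin{proof}
Consider the convex cone generated by the vectors $\q(\rho;\bt,\theta)$,
$\rho>0$. If $x$ were not interior to it, there would be a nonzero $\psi$ that
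is nonnegative on the cone and has $\psi(x)\le0$. So $x$ is interior. By
Carath\'eodory's theorem, each point of the cone is a nonnegative combination of
at most $D+1$ generators. If its first coordinate is $1$, the coefficients sum
to one.
\end{proof}

\section{Main Results}\label{sec:main}

The main step is to show that, when $\lambda_r<2\lambda_1$, no linear inequality
can distinguish different values of $\theta$ at sufficiently fast sites. We
state this now and give the computation in Section~\ref{sec:fast}.

\begin{lem}\label{lem:sign}
Let $\Q$ be regular. There are finitely many hyperplanes that divide the space
of speciation times for $S$ into open regions, called \emph{chambers}, with the
following property. For each chamber and each nonzero linear form $\psi$ on
$\R^{D+1}$ there is a sign $s(\psi)\in\{1,-1\}$ such that
\[
s(\psi)\,\psi(\q(\rho;\bt,\theta))>0\quad\text{for all sufficiently large }\rho,
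\]
whenever $\bt$ lies in the chamber and either $\theta=0$, or $\theta>0$ and
$\lambda_r<2\lambda_1$.
\end{lem}

How large $\rho$ must be may depend on $\psi$, $\bt$ and $\theta$. The sign does
not depend on $\theta$ or on the position of $\bt$ in its chamber.

\begin{thm}\label{thm:main}
Let $S$ be a rooted binary species tree on $n\ge3$ taxa, and let $\Q$ be a
regular GTR matrix.
\begin{enumerate}
\item Suppose that $\lambda_r<2\lambda_1$. Let $K$ be a nonempty compact subset
of a chamber and let $0<\Theta<\infty$. There is a nonempty open subset
$\mathcal O$ of $\{1\}\times\R^D$ such that, for every $P\in\mathcal O$, every
$\bt\in K$ and every $\theta\in[0,\Theta]$,
\[
P=P(\bt,\theta,\nu)
\]
for some $\nu$ supported on at most $D+1$ positive rates.

\item Suppose that $\lambda_r>2\lambda_1$ and that $S$ displays the rooted tree
$(a,(b,(c,d)))$. Number its three nodes $1,2,3$ from youngest to oldest. If
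$P(\bt,\theta,\nu)=P(\bt',0,\nu')$ with $\theta>0$, then
\begin{equation}\label{eq:bound}
1-e^{-2(\tau_2-\tau_1)/\theta}\ \ge\
\frac{\lambda_r-2\lambda_1}{2(\lambda_r-\lambda_1)}\cdot
\frac{\tau_2'-\tau_1'}{\tau_2'} .
\end{equation}
In particular, if $\bt'=\bt$ then
$\theta\le4\tau_2(\lambda_r-\lambda_1)/(\lambda_r-2\lambda_1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose first that $\lambda_r<2\lambda_1$. Identify linear forms with vectors in
$\R^{D+1}$. Let $Z$ be the set of unit vectors $\psi$ for which there exists
$(\bt,\theta)\in K\times[0,\Theta]$ with
\begin{equation}\label{eq:nonneg}
\psi(\q(\rho;\bt,\theta))\ge0\quad\text{for all }\rho>0 .
\end{equation}
By continuity, the triples $(\psi,\bt,\theta)$ that satisfy \eqref{eq:nonneg}
form a closed subset of a compact space. Hence $Z$ is compact. It contains the
first coordinate form.

By Lemma~\ref{lem:sign}, every $\psi\in Z$ has $s(\psi)=1$. Fix $\bt_0\in K$.
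By the same lemma, any finitely many members of $Z$ are all positive at
$\q(\rho;\bt_0,0)$ once $\rho$ is large enough. No convex combination of them
can therefore be zero. The convex hull of $Z$ is thus a compact convex set that
misses the origin, and its point $x$ nearest to the origin satisfies
$\psi(x)\ge|x|^2>0$ for all $\psi\in Z$. In particular, the first coordinate of
$x$ is positive. It follows that
\[
\mathcal O=\{P\in\{1\}\times\R^D:\ \psi(P)>0\text{ for all }\psi\in Z\}
\]
is nonempty, and it is open because $Z$ is compact. Lemma~\ref{lem:cone} applies
to every $P\in\mathcal O$ and every $(\bt,\theta)\in K\times[0,\Theta]$. This
proves (1).

Now suppose that $\lambda_r>2\lambda_1$. Define three linear functions of the
site pattern distribution by
\begin{align*}
M_1&=\E\,[f_r(X_a)f_1(X_c)f_1(X_d)]/C_{r11},\\
M_2&=\E\,[f_r(X_a)f_1(X_b)f_1(X_c)]/C_{r11},\\
M_3&=\E\,[f_r(X_a)f_r(X_b)f_r(X_c)]/C_{rrr}.
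\end{align*}
We evaluate them first at a single rate $\rho$, writing $u_j=\rho\lambda_j$. By
reversibility, a gene tree on three leaves may be regarded as unrooted, with
pendant lengths $\ell_1,\ell_2,\ell_3$. Given this tree, the expected product of
$f_j,f_k,f_l$ at its leaves is
\begin{equation}\label{eq:triple}
C_{jkl}\exp(-u_j\ell_1-u_k\ell_2-u_l\ell_3).
\end{equation}
Hence $M_2>M_3$ for $\rho>0$, while $M_1=M_2=M_3=1$ for $\rho=0$.

Let $\theta>0$, and put $p=e^{-2(\tau_2-\tau_1)/\theta}$. Let $T$ be $\tau_3$
plus an exponential variable of rate $\gamma$. The path from $a$ to $b$ in the
gene tree has length distributed as $2T$, so \eqref{eq:triple} gives
$M_3\le\E\,e^{-2u_rT}$.

Consider the gene tree of $a,c,d$. With probability $p$, the lineages from $c$
and $d$ are still distinct at time $\tau_2$. Given this event, the tree has the
same distribution as the gene tree of $a,b,c$. Otherwise the two lineages merge
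at some time $z<\tau_2$, and their ancestor meets the lineage from $a$ at a time
that is independent of $z$ and distributed as $T$. The exponential in
\eqref{eq:triple} is then
\[
e^{-u_r(2T-z)-2u_1z}\ \ge\ e^{-2u_rT},
\]
since $u_r\ge2u_1$. Therefore $M_1\ge pM_2+(1-p)M_3$, that is,
\begin{equation}\label{eq:upper}
M_2-M_1\le(1-p)(M_2-M_3).
\end{equation}

For $\theta=0$ and speciation times $\bt'$, Equation \eqref{eq:triple} gives
\[
M_1/M_2=e^{-(u_r-2u_1)(\tau_2'-\tau_1')},\qquad
M_3/M_2=e^{-2(u_r-u_1)\tau_2'} .
\]
Let $\beta\in(0,1)$ be the right-hand side of \eqref{eq:bound}. Then
$M_1/M_2=(M_3/M_2)^\beta$. Since $1-x^\beta\ge\beta(1-x)$ for $x>0$, we get
\begin{equation}\label{eq:lower}
M_2-M_1\ge\beta\,(M_2-M_3).
\end{equation}

The coefficients in \eqref{eq:upper} and \eqref{eq:lower} do not involve $\rho$,
so we may integrate the first against $\nu$ and the second against $\nu'$. The
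common distribution has $M_2-M_3>0$, and hence $\beta\le1-p$. This is
\eqref{eq:bound}. The last assertion of (2) follows from
$1-p\le2(\tau_2-\tau_1)/\theta$.
\end{proof}

\begin{rem}
The interval in Theorem~\ref{thm:main}(1) cannot be replaced by $[0,\infty)$.
By \eqref{eq:pair}, the pair coordinates with letter $1$ at a non-root internal
node $v$ and at its parent differ by a positive amount that is at most
$2t_v/\theta$. For fixed $\bt$, any one distribution is thus compatible with
only a bounded set of values of $\theta$.
\end{rem}

Small amounts of ILS can be mimicked for every regular matrix, and in that case
the rate distribution of the coalescent model may be prescribed.

\begin{thm}\label{thm:small}
Let $\Q$ be regular and let $\bt$ lie in a chamber. Let $\nu$ have at least
$\kappa^{2n-2}$ points in its support. Then for all sufficiently small
$\theta>0$ there is a rate distribution $\nu'$ with
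$P(\bt,\theta,\nu)=P(\bt,0,\nu')$.
\end{thm}

This covers the continuous gamma distribution and the discrete gamma
distribution with enough categories, with or without invariable sites.

\begin{proof}
Let $\psi\ne0$ satisfy $\psi(\q(\rho;\bt,0))\ge0$ for all $\rho>0$. This
function of $\rho$ is a linear combination of at most $\kappa^{2n-2}$
exponentials, one for each assignment of letters to the edges of $S$. It is not
identically zero, by Lemma~\ref{lem:sign}, so it has fewer than $\kappa^{2n-2}$
real zeros. Hence $\psi(P(\bt,0,\nu))>0$, and Lemma~\ref{lem:cone} applies with
$\theta=0$ and $x=P(\bt,0,\nu)$. By dominated convergence,
$P(\bt,\theta,\nu)\to x$ as $\theta\to0$.
\end{proof}

Every rooted binary tree on five or more taxa displays an asymmetric four-taxon
tree. The two theorems therefore combine as follows.

\begin{cor}\label{cor:dichotomy}
Let $S$ be the asymmetric four-taxon tree or any rooted binary tree on $n\ge5$
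taxa. Let $\Q$ be regular and let $\bt$ lie in a chamber. Put
\[
\theta^*=\sup\{\theta:\ P(\bt,\theta,\nu)=P(\bt,0,\nu')
\text{ for some }\nu,\nu'\}.
\]
Then $\theta^*>0$, and $\theta^*=\infty$ if and only if $\lambda_r<2\lambda_1$.
\end{cor}

We next ask how many rate categories are needed for ILS to be mimicked on a set
of parameters of positive measure. In the \emph{free-rate model} with $m$
categories \cite{Yang,Soubrier}, the rates $\rho_1,\dots,\rho_m>0$ and their
weights $\omega_1,\dots,\omega_m>0$ are all parameters. Fix $S$, $\pi$ and an
orthonormal basis that satisfies Definition~\ref{def:regular}(i). We now let the
eigenvalues $\lambda_1<\dots<\lambda_r$ vary, subject to $\Q$ having positive
off-diagonal entries. The two trivial rescalings of the model are removed by
setting $\lambda_1=\rho_1=1$. The parameters with $\theta>0$ then form an open
convex set $\Omega_m$ of dimension
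\[
d_m=2m+n+\kappa-4 ,
\]
and those with $\theta=0$ form a set $\Omega_m^0$ of dimension $d_m-1$.

\begin{thm}\label{thm:categories}
Let $\kappa\ge3$, let $D$ be given by \eqref{eq:D}, and put
$m^*=\lfloor(D-n-\kappa+4)/2\rfloor$.
\begin{enumerate}
\item If $m\le m^*$, then for almost every point of $\Omega_m$, the site pattern
distribution does not arise without ILS from any clock tree, any GTR matrix and
any rate distribution on at most $m$ positive rates.
\item If $m>m^*$, then $\Omega_m$ has a nonempty open subset all of whose
distributions also arise from $\Omega_m^0$.
\end{enumerate}
\end{thm}

\begin{proof}
We claim that the maps from $\Omega_m$ and $\Omega_m^0$ to $\{1\}\times\R^D$
have generic ranks $\min(d_m,D)$ and $\min(d_m-1,D)$. The argument adapts the
classical proof that secant varieties of curves have the expected dimension. By
analyticity, it is enough to find one point with the stated rank.

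Let $\eta=(\lambda_2,\dots,\lambda_r,\bt,\theta)$, with $\theta$ omitted in the
case of $\Omega_m^0$, and write $\q(\rho)=\q(\rho;\eta)$. Choose $\eta$ so that
the vectors $\q(\rho)$ span $\R^{D+1}$. For $\theta=0$ this is possible by
Lemma~\ref{lem:sign}, and for small $\theta>0$ it follows by continuity.

The map $\eta\mapsto\q(1;\eta)$ is an immersion. Indeed, by \eqref{eq:pair}, the
ratios of pair coordinates at a non-root internal node $v$ and its parent give
the numbers $\lambda_jt_v$. Since $\lambda_1=1$, these give the eigenvalues. The
pair coordinates at $v$ with letters $1$ and $2$ then give
$(1+\theta)^{\lambda_2}/(1+\lambda_2\theta)$, which has positive derivative for
$\theta>0$. Finally, \eqref{eq:pair} gives $\bt$. Each of these steps is smooth.
Since the first coordinate of $\q$ is constant, $\q(1)$ and its partial
derivatives with respect to $\eta$ are linearly independent.

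Let $W$ be a subspace of $\R^{D+1}$ of codimension at least two. For some
$\rho$, the vectors $\q(\rho)$ and $\partial_\rho\q(\rho)$ are independent
modulo $W$. Otherwise the image of $\q$ in the quotient would have constant
direction on an interval. A nonzero linear form would then vanish on $\q$ along
that interval, and by analyticity for all $\rho$, contrary to the choice of
$\eta$. If $W$ has codimension one, some $\q(\rho)$ lies outside it. We can
therefore choose $\rho_2,\dots,\rho_m$ in turn so that the matrix with columns
\begin{equation}\label{eq:columns}
\q(1),\qquad \partial_\eta\q(1),\qquad
\q(\rho_h),\ \ \partial_\rho\q(\rho_h)\quad(2\le h\le m)
\end{equation}
has full rank.

Now take the Jacobian of $\sum_h\omega_h\q(\rho_h;\eta)$, without requiring the
weights to sum to one, and divide the column for $\rho_h$ by $\omega_h$. When
$\omega_1=1$ and the other weights tend to zero, this matrix tends to
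\eqref{eq:columns}. It therefore has full rank for some positive weights.
Normalizing the weights lowers the rank by one, and the claim follows.

Suppose that $m\le m^*$, so that $d_m\le D$. By \eqref{eq:pair}, the transition
matrix between two taxa with most recent common ancestor $v$ has eigenfunctions
$f_j$, with eigenvalues that decrease strictly in $\lambda_j$ and, for $j\ge1$,
in $\tau_v$. Any competing model must therefore have the same $\pi$, distinct
eigenvalues, the same ordered eigenbasis up to signs, and the same rooted tree.
After rescaling, and repeating a rate if necessary, it lies in $\Omega_m^0$. The
image of $\Omega_m^0$ has Hausdorff dimension at most $d_m-1$. Outside a closed
null set, the map on $\Omega_m$ is locally an embedding, so the preimage of this
image is null. This proves (1).

If $m>m^*$, then $d_m-1\ge D$, so the map on $\Omega_m^0$ is a submersion at
some point. Its image contains an open neighborhood of the corresponding
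distribution. The preimage of that neighborhood in $\Omega_m$ is open, and it is
nonempty by continuity at $\theta=0$. This proves (2).
\end{proof}

\section{Site Pattern Probabilities at Fast Sites}\label{sec:fast}

In this section we prove Lemma~\ref{lem:sign}. The idea of confounding models
whose exponents are ordered in the same way goes back to \cite{SSH}. Two further
issues arise here. Different coordinates $q_\sigma$ can decay at the same rate,
so their leading terms may cancel in $\psi(\q)$. The coalescent also introduces
terms in which several lineages share a branch, and these have no counterpart at
$\theta=0$. We deal with the first issue by expanding $q_\sigma$ into connected
pieces, in the spirit of tree cumulants \cite{ZS}. The condition
$\lambda_r<2\lambda_1$ deals with the second.

\subsection{Expansion over forests}

Fix $\theta>0$, and let $L$ act on polynomials of degree at most $n$. For all
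but finitely many $\rho$, we have $\xi_w\ne\xi_{w'}$ whenever
$\deg w'<\deg w\le n$. For such $\rho$, Equation \eqref{eq:L} shows that there
is a unique polynomial
\[
\phi_w=w+(\text{terms of lower degree})\qquad\text{with}\qquad
L\phi_w=-\xi_w\phi_w .
\]
Its coefficients are rational functions of $\rho$. Note that $\phi_1=1$ and
$\phi_{y_j}=y_j$. For $\deg w'+\deg w''\le n$, define rational functions $B$ of
$\rho$ by
\[
\phi_{w'}\phi_{w''}=\sum_wB(w',w'';w)\,\phi_w .
\]
Larger degrees do not occur in \eqref{eq:rec}, and we set $B=0$ for them. We
need only two values:
\begin{equation}\label{eq:B}
B(1,w';w)=\delta_{w'w},\qquad
B(y_j,y_k;y_l)=\frac{C_{jkl}}{1+\frac{\rho\theta}{2}
(\lambda_j+\lambda_k-\lambda_l)}\quad(j,k\ge1,\ l\ge0).
\end{equation}
The first is immediate. For the second, write
$y_jy_k=\phi_{y_jy_k}+\sum_lb_ly_l$ and apply $L$. Comparing coefficients of
$y_l$ gives $(\xi_{y_jy_k}-\rho\lambda_l)b_l=\gamma C_{jkl}$, as required.

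Expanding \eqref{eq:rec} in the basis $(\phi_w)$, we obtain
\begin{equation}\label{eq:sum}
q_i=\sum_{(w_v)}\ \prod_{v\text{ internal}}B(w_{v'},w_{v''};w_v)
\prod_{v\ne\mathrm{root}}e^{-t_v\xi_{w_v}} .
\end{equation}
The sum is over assignments of monomials to the nodes such that $w_a=y_{i_a}$ at
the leaves and $w_{\mathrm{root}}=1$. We regard $w_v$ as a label on the edge
above $v$. Equations \eqref{eq:B} and \eqref{eq:sum} also hold for $\theta=0$,
provided that only labels of degree at most one are used and
$\xi_{y_j}=\rho\lambda_j$.

Consider the edges with nonconstant labels in a nonzero term of \eqref{eq:sum}.
By the first identity in \eqref{eq:B}, no internal node meets exactly one such
edge. Their connected components are therefore vertex-disjoint trees
$S[U_1],\dots,S[U_h]$, where $U_1,\dots,U_h$ partition the support of $i$ into
sets of size at least two. The same identity shows that labels do not change at
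non-branching nodes, and that only the branching nodes contribute factors $B$
different from $1$.

For a type $\sigma$, represented by a word with support $U$, define
\begin{equation}\label{eq:g}
g_\sigma=\sum\ \prod_{v\text{ branching}}B(w',w'';w)\
\prod_{e\text{ an edge of }S|U}e^{-t_e\xi_{w_e}} .
\end{equation}
Here the sum is over labelings of the edges of $S|U$ by nonconstant monomials in
which each pendant edge carries the variable of its leaf. The labels $w',w''$
lie below $v$ and $w$ lies above it, with $w=1$ at the top. The length of $e$ is
$t_e$. If $\sigma$ is not informative, then $g_\sigma=0$ by \eqref{eq:B}.
Grouping the terms of \eqref{eq:sum} by their components gives
\begin{equation}\label{eq:forest}
q_i=\sum_{\{U_1,\dots,U_h\}}g_{\sigma_1}\cdots g_{\sigma_h},
\end{equation}
where the sum is over the partitions described above and $\sigma_j$ is the type
of the restriction of $i$ to $U_j$.

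Call a set $F=\{\sigma_1,\dots,\sigma_h\}$ of informative types a \emph{forest}
if it arises in this way from some word. The empty forest is included. By
\eqref{eq:forest}, every linear form $\psi$ has an expansion
\begin{equation}\label{eq:psi}
\psi(\q)=\sum_F\psi_F\prod_{\sigma\in F}g_\sigma ,
\end{equation}
in which the numbers $\psi_F$ do not depend on $\rho$, $\bt$ or $\theta$. The
empty forest occurs only in the first coordinate of $\q$, and the forest
$\{\sigma\}$ occurs only in $q_\sigma$, exactly once. Thus $\psi_\emptyset$ and
the $\psi_{\{\sigma\}}$ are the coefficients of $\psi$. In particular, some
$\psi_F$ is nonzero if $\psi\ne0$.

\subsection{The leading term of a connected piece}

Each term of \eqref{eq:g} is a rational function of $\rho$ multiplied by
$e^{-\rho E}$, where $E=\sum_et_e\lambda(w_e)$. We call $E$ the \emph{exponent}
of the labeling.

For an informative type $\sigma$, define the \emph{basic labeling} as follows.
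Every non-pendant edge of $S|U$ is labeled $y_1$, with one exception. If exactly
one child of the top is a leaf, and its letter is $k$, then the other edge below
the top is labeled $y_k$. Let $E_\sigma$ be the exponent of this labeling.

In all cases the two edges below the top have equal labels, so the numerator in
\eqref{eq:B} is $1$ there. At every other branching node the numerator is some
$C_{jkl}$ with $j,k,l\ge1$. The product $b_\sigma$ of the numerators is
therefore nonzero, and it does not depend on $\rho$, $\bt$ or $\theta$. The
denominators equal $1$ if $\theta=0$. If $\lambda_r<2\lambda_1$ they are
positive for all $\theta$, since
$\lambda_j+\lambda_k-\lambda_l\ge2\lambda_1-\lambda_r>0$.

We claim that, in either case, every other nonzero term of \eqref{eq:g} has
exponent greater than $E_\sigma$. Pendant labels are fixed. On an ordinary
non-pendant edge, every nonconstant label $w\neq y_1$ has
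$\lambda(w)>\lambda_1$. On the exceptional edge, a label $y_l$ with $l\ne k$
gives the factor $B(y_k,y_l;1)=0$. A label $w$ of degree at least two is
possible only when $\theta>0$, and then
\[
\lambda(w)\ge2\lambda_1>\lambda_r\ge\lambda_k .
\]
All edge lengths are positive, so the claim follows. Consequently, as
$\rho\to\infty$,
\begin{equation}\label{eq:asymp}
g_\sigma=\operatorname{sign}(b_\sigma)\,\exp\big(-\rho E_\sigma+O(\log\rho)\big).
\end{equation}

\subsection{Distinct forests have distinct exponents}

For a forest $F$, put $E_F=\sum_{\sigma\in F}E_\sigma$. Realize $F$ by
vertex-disjoint subtrees of $S$ with their basic labelings. Let $j(v)$ be the
letter on the edge above $v$, with $j(v)=0$ for the root and for edges outside
these subtrees. Since each branch length is a difference of times,
\[
E_F=\sum_{v\text{ internal}}\tau_v\,
\big(\lambda_{j(v')}+\lambda_{j(v'')}-\lambda_{j(v)}\big).
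\]
We show that this linear function of $\bt$ determines $F$. By
Definition~\ref{def:regular}(ii), it determines the vectors
\[
c_v=\varepsilon_{j(v')}+\varepsilon_{j(v'')}-\varepsilon_{j(v)} .
\]
The coordinates of $c_v$ sum to $2$ if $v$ is the top of a component, to $1$ if
it is any other branching node, and to $0$ otherwise. Because the components are
vertex-disjoint, a node with sum $1$ lies in the same component as its nearest
proper ancestor with nonzero sum. We thus recover the branching nodes of each
component, and with them the shape of its induced tree.

At a top, $c_v=2\varepsilon_k$ reveals the letter $k$ on both edges below it.
All remaining non-pendant edges carry the letter $1$. Once the non-pendant
letters are known, $c_v$ gives the multiset of leaf letters at each branching
node $v$. This recovers every type in $F$.

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
For distinct forests $F$ and $F'$, the equation $E_F=E_{F'}$ defines a
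hyperplane of speciation times. In each chamber of this finite arrangement, the
numbers $E_F$ are distinct and their order is fixed. Given $\psi\ne0$, let $F$
have the smallest exponent among the forests with $\psi_F\ne0$. By
\eqref{eq:asymp}, its term in \eqref{eq:psi} exceeds all the others by an
exponentially growing factor. The lemma follows with
\[
s(\psi)=\operatorname{sign}\Big(\psi_F\prod_{\sigma\in F}b_\sigma\Big).\qedhere
\]
\end{proof}

\section{Consequences for Species Tree Inference}

Both cases of Theorem~\ref{thm:main} occur for open sets of DNA models. For the
K2P model with transition-to-transversion rate ratio $k\ge1$, we have
$\lambda_r/\lambda_1=(k+1)/2$. Regular matrices sufficiently close to it
therefore fall under part (1) if $k<3$, and under part (2) if $k>3$. In
particular, almost every small perturbation of the Jukes-Cantor matrix falls
under part (1), although the Jukes-Cantor model itself always reveals ILS on
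four or more taxa. For two states, every matrix with $\pi\ne(\frac12,\frac12)$
is regular and falls under part (1).

The models that are confounded can have very different gene trees. Take the
asymmetric four-taxon tree with fixed speciation times. As $\theta\to\infty$,
the probability of the matching rooted gene tree topology tends to $1/18$, while
each symmetric topology has limiting probability $1/9$. Large values of $\theta$
thus lie in the anomaly zone of Degnan and Rosenberg (2006) \cite{DR}. Under the
hypotheses of Theorem~\ref{thm:main}(1), one site pattern distribution is
produced both in the anomaly zone and by a model in which all gene trees agree.
With unlinked sites, the two models give the same distribution to alignments of
every length. No estimator of $\theta$, or of branch lengths in coalescent
units, can then be consistent over all rate distributions. Restricting attention
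to variable sites does not help, since equal distributions remain equal after
conditioning.

Theorem~\ref{thm:categories} shows how much protection a bound on the number of
categories provides. For DNA, $m^*$ is $10$ for three taxa, $38$ for the
symmetric four-taxon tree and $56$ for the asymmetric one. By \eqref{eq:D}, it
grows exponentially with $n$. The few categories used in practice thus leave ILS
generically detectable, provided that the true rates really are of this form.

\section{Conclusions}

Under a molecular clock, the identifiability of the species tree topology proved
in \cite{CK} survives when the gamma distribution is replaced by an arbitrary
finite mixture of rates \cite{ALR}. We have shown that there is no such
extension for the effective population size. For generic GTR matrices and
speciation times, rate variation can always mimic a small amount of ILS. On five
or more taxa, it can mimic arbitrarily large amounts on the same dated tree
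exactly when $\lambda_r<2\lambda_1$. The threshold has a simple origin: it is
the point at which two uncoalesced lineages in the slowest mode of the
substitution process begin to retain more signal than one lineage in the fastest
mode.

Several questions remain. Our proof does not estimate the size of the set
$\mathcal O$, and the rate distributions involved may place weight on very fast
sites. It would be useful to know how far apart two confounded values of
$\theta$ can be when the rates are bounded. The results of Mossel and Roch
(2013) \cite{MR} for single trees suggest that adding taxa should then help.
Finally, we have considered only single sites and one lineage per species.
Linked sites and larger samples carry further information about $\theta$, and
our results do not address them.

\end{document}
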